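# How Smooth Must a Decoder Be? Sharp Thresholds for β-Structure Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

The β-structure of Pan, Niu, and Zhang (2023) is a geometric inductive bias under which a smooth decoder is determined by its data manifold, up to relabeling and reparametrizing the latent factors. The condition can be expressed through the Jacobian alone, so it also makes sense for rough decoders. In this paper, we determine how much smoothness the identifiability guarantee needs. For every number K ≥ 2 of factors, the guarantee holds in C^{1,γ} when γ > 2/3. It fails for every γ < 2/3 in a fixed ambient dimension, even for Jacobians arbitrarily close to orthonormal. For piecewise linear decoders, such as ReLU networks, we find a second sharp threshold. Identifiability holds when the coherence of the Jacobian columns is below 1/2, and fails at 1/2.

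## 1 Introduction

Generative factors cannot be recovered from unlabelled data without inductive biases (Locatello et al. 2019). Pan, Niu, and Zhang (2023) proposed two such biases for decoders whose latent space is a box. An α-structure decoder is a sum of curves. A β-structure decoder transports the direction of each factor in parallel along all the other factors. They proved identifiability for both classes, assuming smooth decoders in the second case.

The role of this assumption does not seem to have been examined. It matters because ReLU networks are not smooth, and because penalties on the Jacobian do not control higher derivatives. For α-structure the matter is simple: a C¹ change of coordinates preserves the edges of the box, and the edges determine a sum of curves. For β-structure, the interior must be recovered from the edges by solving a hyperbolic equation. The coefficients of this equation involve second derivatives of the decoder, so the classical uniqueness argument is unavailable below C^{1,1}.

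In this paper, we show that identifiability survives down to every exponent above 2/3, and fails at every exponent below it. Parallel transport remains well defined for all exponents above 1/2. Hence there are data manifolds with two inequivalent decoders that agree on the entire boundary and both satisfy the parallel transport condition. We also find the sharp coherence bound for piecewise linear decoders.

We state the results in Sec. 2 and construct the non-identifiable model in Sec. 3. Sec. 4 discusses earlier work, Sec. 5 gives a piecewise linear example, and Sec. 6 concludes. The remaining proofs are in the supplementary material after the references.

## 2 Geometric Inductive Biases with Limited Smoothness

**Notations** The latent space 𝒵 ⊂ ℝ^K is a product of compact intervals, with K ≥ 2. A *decoder* is an injective C¹ map f : 𝒵 → ℝ^D whose Jacobian has rank K everywhere, including the boundary. It is of class C^{1,γ} if its Jacobian is γ-Hölder. For 1 < κ < 2 we write C^κ for C^{1,κ−1}. The metric of f is g_{ij} = ⟨∂_i f, ∂_j f⟩, and a tilde marks the objects belonging to a second decoder f̃. Constants C may change from line to line.

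**Model Identifiability Definition** We use the equivalence of Pan, Niu, and Zhang (2023), allowing the intervals to have any lengths.

**Definition 1.** *Two decoders are equivalent, f ∼ f̃, if they differ by a permutation of the latent coordinates and a bijective reparametrization of each coordinate.*

**Definition 2** (model identifiability)**.** *A class of decoders is identifiable if any two members with the same image are equivalent.*

### 2.1 β-Structure

The original condition is ∇_{∂_i}∂_j = 0 for i ≠ j, where ∇ is the Levi-Civita connection. It has the following first-order form.

**Definition 3** (β-decoder)**.** *A decoder is a β-decoder if each g_{ii} depends only on z^i and each g_{ij} depends only on (z^i, z^j).*

**Proposition 1.** *For C² decoders, Def. 3 is equivalent to the original condition.*

*Proof.* The original condition says that ⟨∂_i∂_j f, ∂_l f⟩ = 0 for all l and all i ≠ j. It implies ∂_l g_{ij} = 0 whenever l ∉ {i,j}. Conversely,

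$$2\langle\partial_i\partial_jf,\partial_lf\rangle=\partial_ig_{jl}+\partial_jg_{il}-\partial_lg_{ij}.$$

Under Def. 3 this vanishes termwise if l ∉ {i,j}. It equals ∂_j g_{ii} = 0 if l = i, and the case l = j is symmetric. ∎

After reparametrizing each factor by arclength, we have g_{ii} = 1. We call such a β-decoder *normalized*.

### 2.2 Hölder Decoders

**Theorem 1** (identifiability above 2/3)**.** *For all K, D and 2/3 < γ ≤ 1, the class of C^{1,γ} β-decoders is identifiable.*

**Theorem 2** (non-identifiability below 2/3)**.** *There is an absolute constant D₀ with the following property. Let K ≥ 2, D ≥ K + D₀, 0 < γ < 2/3 and ε > 0. Then there are inequivalent C^{1,γ} β-decoders f, f̃ : [0,1]^K → ℝ^D with the same image, whose metrics are uniformly within ε of the identity matrix. For K = 2 they agree on the whole boundary.*

See Supplementary A for the proof of Thm. 1, and Sec. 3 with Supplementary B for that of Thm. 2. By Lemma 1(a) below, the examples with γ > 1/2 satisfy the parallel transport condition itself, in the sense of Young integrals.

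Intuitively, the exponent arises as follows. Let g₁₂ contain a ripple of amplitude a and frequencies λ₁ ≥ λ₂ in the two factors. The ripple converts an error in one factor into an error in the other and back again, with gain about a²λ₁λ₂. Hölder continuity gives a ≲ λ₁^{−γ}. The Gauss equation limits the curvature, giving aλ₁λ₂ ≲ λ₁^{2−2γ}. The gain is therefore at most about λ₁^{2−3γ}. At γ = 2/3, both limits are reached by

$$a=N^{-2},\qquad\lambda_1=N^3,\qquad\lambda_2=N.\tag{1}$$

### 2.3 Piecewise Linear Decoders

A *piecewise linear decoder* is a continuous injective map that is affine on each simplex of a finite triangulation of 𝒵. For these maps we require Def. 3 almost everywhere. The *coherence* is

$$\mu(f)=\operatorname*{ess\,sup}_z\ \max_{i\ne j}\frac{|g_{ij}|}{\sqrt{g_{ii}g_{jj}}}.$$

**Theorem 3** (coherence threshold)**.** *The class of piecewise linear β-decoders with μ < 1/2 is identifiable. The class with μ ≤ 1/2 is not identifiable for any D > K ≥ 2.*

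See Supplementary C for the first claim and Sec. 5 for the second.

## 3 The Non-Identifiable Model

We work with K = 2 and write z = (x,y). For a function θ with |θ| ≤ 1, let

$$g_\theta=(dw^1)^2+2\sin\theta\,dw^1dw^2+(dw^2)^2.$$

Any decoder with such a metric is a β-decoder. We seek a nontrivial change of coordinates that takes one such metric to another.

**A staircase of amplifiers** Let I_m = [1/(m+1), 1/m], ℓ_m = |I_m| and N_m = e^{√m}. Fix a nonzero smooth function χ supported in [1/4, 3/4]. Put

$$U_\lambda=c_\lambda\lambda^{-2}\big(\chi(t)\sin\lambda t\big)',$$

where c_λ > 0 is chosen so that ∫(U_λ′)² = 1. The constants c_λ stay bounded as λ → ∞. With t_m : I_m → [0,1] the increasing affine map, define

$$a_m=\ell_m\,U_{N_m^3}\circ t_m,\qquad b_m=\ell_m\,U_{N_m}\circ t_m.$$

Thus a_m′ and b_m′ are uniformly bounded, ∫(a_m′)² = ∫(b_m′)² = ℓ_m, a_m = O(ℓ_m/N_m³) and b_m = O(ℓ_m/N_m).

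Fix a large m₀. The *cells of index m* are Q_m = I_m × I_m for m ≥ m₀, and Q′_m = I_{m−1} × I_m for m > m₀. They form a staircase accumulating at the origin. Set

$$\Theta=-\frac{a_m'(w^1)\,b_m(w^2)}{N_m\ell_m}\ \text{ on }Q_m,\qquad\Theta=-\frac{2N_m}{\ell_m}\,a_{m-1}(w^1)\,b_m'(w^2)\ \text{ on }Q_m',\tag{2}$$

and Θ = 0 elsewhere. The primitive η = ∫₀^{w¹} Θ is also supported in the cells. On a cell of index m, in agreement with Eq. (1),

$$|\partial_1^i\partial_2^j\Theta|\le C_{ij}\,N_m^{-2}\,(N_m^3/\ell_m)^i\,(N_m/\ell_m)^j\qquad(i\ge-1,\ j\ge0),\tag{3}$$

where ∂₁^{−1}Θ means η. Each pair of cells doubles a small discrepancy between two coordinate systems. Infinitely many pairs produce a discrepancy from zero boundary data.

**Proposition 2.** *For large m₀ there are continuous functions θ, θ̃ and a C^{1,1} map φ : [0,1]² → ℝ² with $\phi^*g_\theta=g_{\tilde\theta}$, such that:*

*(a) φ is the identity on both axes, but not on [0,1/4]². The norms ‖φ − id‖_{C¹}, ‖θ‖_∞ and ‖θ̃‖_∞ tend to 0 as m₀ → ∞.*

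*(b) There are functions u, v, θ₁, θ₂ of one variable such that*

$$\begin{aligned}\phi&=(x+u(y),\,y),&\theta&=-\tilde\theta=\theta_2(y)&&\text{for }x\ge1/4,\\ \phi&=(x,\,y+v(x)),&\theta&=-\tilde\theta=\theta_1(x)&&\text{for }y\ge1/4.\end{aligned}$$

*(c) sin θ − Θ and sin θ̃ − Θ belong to C^κ for every κ < 4/3.*

See Supplementary B for the proof. We now deduce Thm. 2.

**Closing the box** Let ι₁(x,y) = (1−x, y), ι₂(x,y) = (x, 1−y) and ι = ι₁ι₂. By (a), φ⁻¹ is defined on [0,3/4]². Define a map Φ and two functions on the four quarters of the unit square as follows.

| Quarter | Φ | ϑ | ϑ̃ |
|---|---|---|---|
| lower left | φ | θ | θ̃ |
| lower right | ι₁φ⁻¹ι₁ | −θ̃∘ι₁ | −θ∘ι₁ |
| upper left | ι₂φ⁻¹ι₂ | −θ̃∘ι₂ | −θ∘ι₂ |
| upper right | ιφι | θ∘ι | θ̃∘ι |

By (b), the formulas agree near the midlines. For example, near x = 1/2 we have ι₁φ⁻¹ι₁ = (x+u(y), y) = φ and −θ̃∘ι₁ = θ₂(y) = θ.

Hence Φ is C^{1,1} and $\Phi^*g_\vartheta=g_{\tilde\vartheta}$. It is C¹-close to the identity and fixes the boundary, so it is a diffeomorphism of the square. By (a), Φ ≠ id.

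**Realizing the metric by a decoder** We use the following theorem of Källén (1978).

*A closed manifold with a C^κ Riemannian metric, 1 < κ < 2, has for each γ < κ/2 a C^{1,γ} isometric embedding in a Euclidean space whose dimension depends only on that of the manifold.*

The theorem applies to a square, by extending the metric to a torus. Our metric g_ϑ is too rough for it, so we first realize the roughest part by a planar shear.

Extend Θ from the lower left quarter to be odd about both midlines, and again let η = ∫₀^{w¹} Θ. Put f₀ = 2^{−1/2}(w¹, w² + 2η). Subtracting the metric of f₀ from g_ϑ leaves

$$g'=\tfrac12|dw|^2+2(\sin\vartheta-\Theta)\,dw^1dw^2-2\,\partial_2\eta\,(dw^2)^2-2\,(d\eta)^2.$$

This is positive definite for large m₀. By Eq. (3), the j-th derivatives of the last two terms are O(N_m^{−4}(N_m³/ℓ_m)^j) on the cells of index m and their mirror images. Their C^κ norms there are O(N_m^{3κ−4}ℓ_m^{−κ}), which is summable for κ < 4/3. Together with (c), this gives g′ ∈ C^κ for all κ < 4/3.

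Given γ < 2/3, Källén's theorem provides a C^{1,γ} embedding f₁ with metric g′. Then f = (f₀, f₁) and f̃ = f∘Φ are C^{1,γ} β-decoders with the same image and the same boundary values. Their metrics are within ε of the identity for large m₀.

An equivalence that fixes the boundary pointwise is the identity, so f ≁ f̃. Appending z³, …, z^K as further outputs of both decoders proves Thm. 2. ∎

## 4 Related Work

**Connection to Identifiability Results** Thm. 1 extends the β-identifiability theorem of Pan, Niu, and Zhang (2023) from smooth decoders to C^{1,γ} decoders. The preservation of the faces of a box under diffeomorphisms is also used by Simon, Frossard, and De Vleeschouwer (2026), for orthogonal Jacobians. Kivva et al. (2022) identify piecewise affine decoders through assumptions on the latent distribution. Thm. 3 uses only the image.

**Connection to Chebyshev Nets** For K = 2, a normalized β-decoder is a Chebyshev net, and Prop. 1 is classical (see Marvan 2025). It is also classical that two crossing curves determine the net on a smooth surface. The governing equation is that of wave maps in one space dimension (Gu 1980). Burago, Ivanov, and Malev (2007) prove existence of nets on nonsmooth surfaces under bounds on the total curvature. We know of no earlier sharp regularity threshold for their uniqueness.

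**Connection to Isometric Embeddings** De Lellis and Inauen (2020) and Cao and Inauen (2024) show that 1/2 is the critical exponent for the ambient connection to induce the Levi-Civita connection. Our Lemma 1(a) adapts the positive half of that statement to a metric that is only Hölder. The exponent 2/3 also occurs, as a sufficient condition, in Borisov's rigidity theorem for convex surfaces (see Conti, De Lellis, and Székelyhidi 2012). That theorem compares embeddings of one smooth metric, whereas we compare coordinate systems on one rough surface. Thm. 2 says nothing about the sharpness of Borisov's exponent.

**Connection to Rough Hyperbolic Equations** We use Young's integral (Young 1936) and the sewing argument (see Gubinelli 2004). Norms built from rectangular increments were applied to wave equations by Quer-Sardanyons and Tindel (2007) and Bechtold, Harang, and Rana (2022). Our equation has, in addition, a term quadratic in the gradient, which we control geometrically. The idea of obtaining non-uniqueness from infinitely many oscillatory stages comes from Pliś (1963) and Colombini, Jannelli, and Spagnolo (1987), whose equations are linear.

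## 5 A Piecewise Linear Example

Let r² = (3/2)/(1 + 2^{−1/2}), which is less than 1. For j ∈ ℤ/8, put

$$v_j=\Big(r\cos\tfrac{j\pi}4,\ r\sin\tfrac{j\pi}4,\ (-1)^j\sqrt{1-r^2}\Big).$$

Then |v_j| = 1 and ⟨v_j, v_{j+1}⟩ = 1/2. The eight equilateral triangles (0, v_j, v_{j+1}) form a saddle that projects injectively onto a regular octagon.

Let P₀ = (1,0), P₁ = (1,1), …, P₇ be the integer points on the boundary of [−1,1]², in cyclic order. Define f and f̃ to be linear on each triangle (0, P_j, P_{j+1}), with

$$f(P_j)=v_j,\qquad\tilde f(P_j)=v_{j+1}.$$

On each triangle, the two partial derivatives of either map are, up to sign, two sides of a unit equilateral triangle. So both maps are β-decoders of the saddle with coherence exactly 1/2.

The transition map sends the corners of the square to the midpoints of its sides, so f ≁ f̃. Thus the box need not prevent a latent rotation through 45°. Appending further coordinates proves the second claim of Thm. 3.

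## 6 Conclusion

The identifiability of β-structure has critical Hölder exponent 2/3 and, for piecewise linear decoders, critical coherence 1/2. Neither threshold depends on the number of factors. We have not decided the endpoint γ = 2/3, nor whether a smaller exponent suffices in low codimension, such as D = K + 1.

## References

Bechtold, F.; Harang, F. A.; and Rana, N. 2022. Non-linear Young equations in the plane and pathwise regularization by noise for the stochastic wave equation. *arXiv:2206.05360*.

Burago, Yu. D.; Ivanov, S. V.; and Malev, S. G. 2007. Remarks on Chebyshev coordinates. *J. Math. Sci.*

Cao, W.; and Inauen, D. 2024. Rigidity and flexibility of isometric extensions. *Comment. Math. Helv.*

Colombini, F.; Jannelli, E.; and Spagnolo, S. 1987. Non-uniqueness in hyperbolic Cauchy problems. *Ann. of Math.*

Conti, S.; De Lellis, C.; and Székelyhidi, L., Jr. 2012. h-principle and rigidity for C^{1,α} isometric embeddings. In *Nonlinear Partial Differential Equations*, Abel Symposia.

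De Lellis, C.; and Inauen, D. 2020. C^{1,α} isometric embeddings of polar caps. *Adv. Math.*

Gu, C.-H. 1980. On the Cauchy problem for harmonic maps defined on two-dimensional Minkowski space. *Comm. Pure Appl. Math.*

Gubinelli, M. 2004. Controlling rough paths. *J. Funct. Anal.*

Källén, A. 1978. Isometric embedding of a smooth compact manifold with a metric of low regularity. *Ark. Mat.*

Kivva, B.; Rajendran, G.; Ravikumar, P.; and Aragam, B. 2022. Identifiability of deep generative models without auxiliary information. In *NeurIPS*.

Locatello, F.; et al. 2019. Challenging common assumptions in the unsupervised learning of disentangled representations. In *ICML*.

Marvan, M. 2025. On integrable nets in general and concordant Chebyshev nets in particular. *SIGMA*.

Newman, M. H. A. 1931. A theorem on periodic transformations of spaces. *Quart. J. Math.*

Pan, Z.; Niu, L.; and Zhang, L. 2023. Geometric inductive biases for identifiable unsupervised learning of disentangled representations. In *AAAI*.

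Pliś, A. 1963. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. *Bull. Acad. Polon. Sci.*

Quer-Sardanyons, L.; and Tindel, S. 2007. The 1-d stochastic wave equation driven by a fractional Brownian sheet. *Stochastic Process. Appl.*

Simon, M. C.; Frossard, P.; and De Vleeschouwer, C. 2026. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. *arXiv:2606.21385*.

Young, L. C. 1936. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*

# Supplementary Material

## A Proof of Theorem 1

We use two standard facts.

*Young's inequality.* Let u and v be Hölder functions with exponents γ₁ + γ₂ > 1. Then ∫u dv exists as a limit of Riemann sums, and

$$\Big|\int_a^bu\,dv-u(a)\big(v(b)-v(a)\big)\Big|\le C[u]_{\gamma_1}[v]_{\gamma_2}(b-a)^{\gamma_1+\gamma_2}.$$

*Sewing.* Let I(a,b) be additive over intervals, with I(a,b) − Ξ(a,b) = o(b−a) uniformly. Suppose the *defect* Ξ(a,b) − Ξ(a,m) − Ξ(m,b), at the midpoint m, is bounded by M(b−a)^{1+ε} with ε > 0. Then |I − Ξ| ≤ C_ε M(b−a)^{1+ε}. This follows by summing over dyadic subdivisions.

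### A.1 One decoder with two factors

Let f be a normalized C^{1,γ} β-decoder with K = 2. Put X = ∂₁f, Y = ∂₂f, k = ⟨X,Y⟩ and X^⊥ = (Y − kX)/√(1−k²). For R = [s, s+l] × [t, t+h], write

$$\square_RF=F(s+l,t+h)-F(s,t+h)-F(s+l,t)+F(s,t).$$

**Lemma 1.** *Let γ > 1/2.*

*(a) Along vertical segments, ∫⟨X,dX⟩ = ∫⟨Y,dX⟩ = 0. The increments of X and X^⊥ over a vertical segment of length h have tangential components O(h^{2γ}). The symmetric statements hold for Y along horizontal segments.*

*(b) |□_R k| ≤ C(l+h)^{2γ}.*

*(c) If γ > 2/3, then |□_R k| ≤ C l^ν h^{1/2}, where ν = (3γ−1)/2 > 1/2.*

*Proof.* (a) Unit vectors satisfy ⟨V, V′−V⟩ = −|V′−V|²/2. This handles the X-component of the increment of X.

Let X_l = (f(·+le₁) − f)/l. Along a vertical segment, the same identity gives

$$\int\langle Y,dX_l\rangle=\frac1l\int\langle Y,\,Y(\cdot+le_1)-Y\rangle\,dt=O(|l|^{2\gamma-1}).$$

As l → 0, X_l converges to X in every Hölder norm of exponent below γ. Hence ∫⟨Y,dX⟩ = 0, and Young's inequality bounds the Y-component. The claim for X^⊥ follows by taking increments of |X^⊥|² = 1 and ⟨X,X^⊥⟩ = 0.

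(b) Let X₀, Y₀ be the values at one corner of R. Then

$$\square_Rk=\langle\square_RX,Y_0\rangle+\langle X_0,\square_RY\rangle+O((l+h)^{2\gamma}).$$

Write □_R X as a difference of two vertical increments, and □_R Y as a difference of two horizontal ones. The tangent planes over R differ by O((l+h)^γ), so (a) gives the bound.

(c) If l ≤ h, cut R into ⌈h/l⌉ rectangles with sides at most l. Then (b) gives |□_R k| ≤ Chl^{2γ−1}. Take the geometric mean with the trivial bound Cl^γ. If h ≤ l, symmetry gives the bound Ch^ν l^{1/2} ≤ Cl^ν h^{1/2}. ∎

### A.2 Two decoders with two factors

**Lemma 2.** *Let f and f̃ = f∘φ be normalized C^{1,γ} β-decoders on a rectangle, with γ > 2/3. If φ is the identity on the left and bottom sides, then φ = id.*

*Proof.* The map φ is C^{1,γ}. Divide the rectangle into congruent cells with sides comparable to a small number r. By induction over the cells, it suffices to treat one cell on whose left and bottom sides ξ = φ − id vanishes. Translate its lower left corner to 0. Constants will not depend on r or on the cell.

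Define

$$\delta=\sup_R\frac{|\square_R\xi|}{(lh)^{1/2}},$$

over rectangles R in the cell. Since |□_R ξ| ≤ C min(lh^γ, hl^γ), we have δ ≤ Cr^γ ≤ 1. It suffices to prove δ = 0, so suppose δ > 0.

The increments of ξ over horizontal or vertical distances h are at most Cδr^{1/2}h^{1/2}. Therefore

$$|D\xi|\le C\big(\delta r^{1/2}h^{-1/2}+h^{2/3}\big)$$

for all h up to a fixed small multiple of r. Since δr^{1/2} ≤ Cr^{7/6}, we may take h to be a small multiple of (δr^{1/2})^{6/7}. This gives

$$|D\xi|\le C\delta^{4/7}.\tag{4}$$

Let p be the angle from X∘φ to X̃, so that |p| ≤ Cδ^{4/7}. Computing ⟨X̃, X∘φ⟩ by the chain rule gives

$$\partial_1\xi^1+k(\phi)\,\partial_1\xi^2=\cos p-1.\tag{5}$$

*Step 1: the right side of Eq. (5).* Fix a vertical segment {s} × [t, t+h] in the cell, and put ρ = min(δh^{1/2}, δ^{4/7}h) ≤ h. The function φ¹ varies by O(ρ) along this segment. Consider

$$\psi(\tau)=\big\langle\tilde X(s,\tau),\ X^\perp\big(\phi^1(s,t),\phi^2(s,\tau)\big)\big\rangle=\sin p(s,\tau)+O(\rho^\gamma).$$

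Each factor is evaluated along a vertical line of its own chart. Over a step of length at most ρ, each changes by O(ρ^γ), with tangential part O(ρ^{2γ}) by Lemma 1(a). The tangent planes involved differ by O(ρ^γ). So ψ changes by O(ρ^{2γ}) per step.

Summing over ⌈h/ρ⌉ steps, the increment Δp along the segment satisfies

$$|\Delta p|\le C(\rho^\gamma+h\rho^{2\gamma-1})\le C(\rho^{2/3}+h\rho^{1/3}).$$

We also have ρ ≤ δ^{11/14}h^{3/4}, ρ ≤ δ and |Δp| ≤ Cδ^{4/7}. Hence

$$|\Delta p|\le C\delta^{11/21}h^{1/2}+C\min(\delta^{4/7},h\delta^{1/3})\le C\delta^{19/42}h^{1/2}.$$

Since 4/7 + 19/42 = 43/42 > 1, it follows that

$$|\Delta\cos p|\le C\delta h^{1/2}.\tag{6}$$

*Step 2: translating a curve.* Extend k to the plane by clamping each coordinate to its interval. This preserves the Hölder bound and Lemma 1(b,c). Fix R = [s,s+l] × [t,t+h], and define on [s,s+l]

$$c=\phi(\cdot,t),\qquad v=\xi(\cdot,t+h)-\xi(\cdot,t),\qquad c_\lambda=c+he_2+\lambda v\quad(0\le\lambda\le1).$$

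Then c₁ = φ(·,t+h) and ‖v‖_{C^{1/2}} ≤ Cδh^{1/2}. Write $W(c)=\int_s^{s+l}k(c)\,dc^2$, where superscripts denote components. Eqs. (5) and (6) give

$$\square_R\xi^1+W(c_1)-W(c)=O(\delta\,l\,h^{1/2}).\tag{7}$$

With k_h = k(·+he₂) − k, we have W(c₀) − W(c) = ∫k_h(c) dc². Apply sewing with

$$\Xi(a,b)=\int_{c^2(a)}^{c^2(b)}k_h\big(c^1(a),y\big)\,dy.$$

The defect is the integral of k_h(c¹(a),y) − k_h(c¹(m),y) from c²(m) to c²(b). By Lemma 1(c) it is at most C(b−a)^ν h^{1/2} · δ(b−a)^{1/2}. Here ν + 1/2 > 1, which is where the strict inequality γ > 2/3 is needed. Since |Ξ(s,s+l)| ≤ Ch^γδl^{1/2}, we obtain

$$|W(c_0)-W(c)|\le C\delta\big(h^\gamma l^{1/2}+h^{1/2}l^{\nu+1/2}\big).\tag{8}$$

*Step 3: deforming the curve.* Temporarily mollify k, which preserves all its bounds. The velocity ċ_λ is a convex combination of ∂₁φ(·,t) and ∂₁φ(·,t+h). It is therefore bounded in C^γ and close to e₁. Integration by parts gives

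$$\frac d{d\lambda}W(c_\lambda)=\big[k(c_\lambda)v^2\big]_s^{s+l}+\int_s^{s+l}\Big(v^1\frac{\dot c_\lambda^2}{\dot c_\lambda^1}-v^2\Big)dE,\qquad dE=(\partial_1k)(c_\lambda)\,dc_\lambda^1.$$

Apply sewing to the increments of E, with

$$\Xi(a,b)=k\big(c^1_\lambda(b),c^2_\lambda(a)\big)-k\big(c_\lambda(a)\big).$$

The defect is a rectangular increment of k, so it is O((b−a)^{2γ}) by Lemma 1(b). Thus [E]_γ ≤ C, uniformly in the mollification.

By Young's inequality, the integral against dE is O(δh^{1/2}l^γ). The boundary term equals

$$k(0)\,\square_R\xi^2+O\big(r^\gamma\delta(lh)^{1/2}+\delta h^{1/2}l^\gamma\big).$$

Integrate over λ, remove the mollification, and combine with Eqs. (7) and (8). This yields

$$|\square_R\xi^1+k(0)\,\square_R\xi^2|\le Cr^{1/6}\delta\,(lh)^{1/2}.$$

*Step 4: conclusion.* Exchanging the two factors gives the same bound for □_R ξ² + k(0)□_R ξ¹. Since sup|k| < 1, we obtain δ ≤ Cr^{1/6}δ. This is a contradiction for small r. ∎

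### A.3 Any number of factors

The next lemma is a "no small subgroups" argument in the spirit of Newman (1931).

**Lemma 3.** *Let φ be a C¹ diffeomorphism of a box that preserves a continuous Riemannian metric and fixes the boundary pointwise. Then φ = id.*

*Proof.* At points of a facet, Dφ is an isometry that fixes a hyperplane and preserves its sides, so Dφ = I. Extend φ by the identity, and extend the metric by clamping coordinates. Then φ is an isometry of the resulting distance d on the whole space.

The function H(x) = sup_n d(x, φⁿx) is continuous and compactly supported. Suppose H ≢ 0. For every small r, the intermediate value theorem gives a point x_r such that the maximum of H on the closed d-ball B(x_r,r) equals r/4. Choose a power of φ that moves some point of this ball by at least r/8.

Rescale by 1/r about x_r. Along a sequence r → 0, the metrics converge to a constant metric. By Arzelà–Ascoli, a subsequence of the chosen maps converges to a Euclidean isometry ψ(x) = Ax + b with ψ ≠ id.

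Every power of ψ moves each point of the unit ball by at most 1/4. Hence ‖Aⁿ − I‖ ≤ 1/2 for all n, which forces A = I. Then |nb| ≤ 1/4 for all n, so b = 0. This is a contradiction. ∎

*Proof of Thm. 1.* Let f and f̃ be normalized and have the same image. The C¹ diffeomorphism φ = f⁻¹∘f̃ maps tangent cones linearly, so it maps faces to faces of the same dimension. After permuting and reversing the axes of f̃, it maps each face to the corresponding face.

Edges are parametrized by arclength. So, after a translation, the two boxes coincide and φ fixes every edge pointwise. By Lemma 2, φ fixes every two-dimensional face pointwise.

Def. 3 shows that these faces determine the metric, so g = g̃ on the whole box. Thus φ is an isometry of each face. Lemma 3 and induction on the dimension of the face give φ = id. ∎

## B Proof of Proposition 2

We solve a truncated problem with a small seed, adjust the metric by a fixed point argument to arrange (b), and then remove the truncation. Constants do not depend on m₀, on the truncation level n, or on the adjustments. We take m₀ large, and use that N_{m+1}/N_m → 1, that ∑1/N_m < ∞, and that N_m^C 2^{−m} → 0 for every C.

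### B.1 The truncated problem

Let Θ_n retain only the cells of index at most n. Let m(x) be ⌊1/x⌋ clamped to [m₀,n], with m(0) = n. Put m(z) = max(m(x), m(y)).

Let 𝒞 be the set of pairs (θ₁,θ₂) of C¹ functions on ℝ, supported in [1/(n+1), 1/m₀], such that

$$|\theta_i'(x)|\le N_{m(x)}^{-2},\qquad\operatorname{Lip}(\theta_i')\le1.$$

This is a compact convex set in C¹. For a pair in 𝒞, put θ = Θ_n + θ₁(w¹) + θ₂(w²).

A C¹ map φ has g_θ-unit partial derivatives exactly when there are angles p and q with

$$\partial_1\phi=\frac{(\cos(\theta+p),\ \sin p)}{\cos\theta},\qquad\partial_2\phi=\frac{(\sin q,\ \cos(\theta+q))}{\cos\theta},\tag{9}$$

where θ is evaluated at φ. In that case $\phi^*g_\theta=g_{\tilde\theta}$, with θ̃ = θ∘φ + p + q.

Let Γ denote the Christoffel symbols of g_θ. For τ ∈ [0,1], we solve on [0,1]² the equation

$$\partial_1\partial_2\phi+\Gamma(\phi)(\partial_1\phi,\partial_2\phi)=0.\tag{10}$$

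On the left side we prescribe φ(0,y) = (0,y). On the bottom side we prescribe the curve from 0 that solves the first equation of (9) with the *seed*

$$p(x,0)=\tau\,2^{-n}a_n'(x).$$

For fixed n, Γ is bounded and Lipschitz, uniformly over 𝒞. Picard iteration therefore gives a unique C¹ solution with continuous mixed derivative on small squares. Eq. (10) conserves the length of ∂₁φ in y and that of ∂₂φ in x. So both lengths stay equal to 1, the squares can be taken of uniform size, and the solution exists on all of [0,1]². It depends continuously in C¹ on τ and (θ₁,θ₂). For τ = 0 it is the identity.

The first coordinate field of g_θ satisfies ∇X = (∂₁θ) dw¹ ⊗ X^⊥, and the second satisfies the symmetric formula. Thus Eq. (10) becomes

$$\partial_2p=-(\partial_1\theta)(\phi)\,\partial_2\phi^1,\qquad\partial_1q=-(\partial_2\theta)(\phi)\,\partial_1\phi^2.\tag{11}$$

Integrating gives

$$\begin{aligned}p(x,y)&=p(x,0)+\big[\theta_1(\phi^1(x,0))-\theta_1(\phi^1(x,y))\big]+S_1(x,y),\\ q(x,y)&=\big[\theta_2(y)-\theta_2(\phi^2(x,y))\big]+S_2(x,y),\end{aligned}\tag{12}$$

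where

$$S_1=-\int_0^y(\partial_1\Theta_n)(\phi)\frac{\sin q}{\cos\theta(\phi)}\,dy',\qquad S_2=-\int_0^x(\partial_2\Theta_n)(\phi)\frac{\sin p}{\cos\theta(\phi)}\,dx'.$$

### B.2 Amplification

Let M = 1 + 2 sup_m ‖a_m′‖_∞. Define s_m = ℓ_m⁻¹ ∫a_m′ p dx, with the integral taken over the bottom edge of Q_m.

**Lemma 4.** *For all τ ∈ [0,1] and (θ₁,θ₂) ∈ 𝒞,*

$$|p|\le M2^{-m(x)},\qquad|q|\le M2^{-m(y)},\tag{13}$$

*and |2^m s_m − τ| ≤ 1/2 for m₀ ≤ m ≤ n.*

*Proof.* Eq. (13) holds at τ = 0. By continuity in τ, it suffices to assume Eq. (13) and deduce both the claim about s_m and Eq. (13) with a smaller constant.

Put ξ = φ − id. Eq. (9) gives |∂₁ξ| ≤ C|p| and |∂₂ξ| ≤ C|q|. Also ξ = 0 on the left side and ξ = O(2^{−n}) on the bottom side. Hence

$$|\xi(z)|\le C2^{-m(z)}.\tag{14}$$

This is much smaller than the margins around the supports in Eq. (2). So φ(z) meets the support of Θ_n in a given cell only if z lies in the interior of that cell. In particular, the integrands of S₁ and S₂ vanish outside the cells. The brackets in Eq. (12) are O(N_m^{−2}2^{−m}), with m = m(x) and m = m(y) respectively.

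Fix a cell of index m, and write N = N_m, ℓ = ℓ_m, σ = 2^{−m} and q̂ = Nq. Let p₀(x) and q̂₀(y) be the values on its bottom and left edges. On the cell, cos θ(φ) = 1 + O(N^{−4}). Eqs. (3) and (12)–(14) give

$$\begin{aligned}p&=p_0-\int^yN^{-1}(\partial_1\Theta)\,\hat q\,dy'+O(\sigma/N),\\ \hat q&=\hat q_0-\int^xN(\partial_2\Theta)\,p\,dx'+O(\sigma/N).\end{aligned}\tag{15}$$

The integrals start at the edges of the cell. The derivatives of Θ are now evaluated at z instead of φ(z), which costs only O(N^Cσ²).

Both kernels in Eq. (15) are O(1/ℓ), and the cell has sides O(ℓ). Consequently any two pairs satisfying Eq. (15) differ by O(σ/N). To see this, estimate their difference in the supremum norm with weight e^{−L(x+y)/ℓ}, where L is a large constant and x, y are measured from the lower left corner.

*The cell Q_m.* No cell lies to its left, so q̂₀ = O(σ/N). Also p₀ = O(σ). We claim that

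$$p=p_0(x)+O(\sigma/N),\qquad\hat q=b_m'(y)\,\ell^{-1}\!\int^xa_m'p_0\,dx'+O(\sigma/N).\tag{16}$$

The main terms satisfy the second equation of (15) by Eq. (2). In the first equation, the identity ∫^y b_m b_m′ = b_m²/2 shows that they leave a residual

$$O\big(N^{-2}\ell^{-1}|a_m''|\,\sigma\,b_m^2\big)=O(\sigma/N).$$

This proves the claim. In particular, q̂ = s_m b_m′ + O(σ/N) on the right edge of Q_m, which is the left edge of Q′_m.

*The cell Q′_m.* Neither a cell nor the seed lies below it, so p₀ = O(σ/N²). In the same way,

$$\hat q=s_mb_m'(y)+O(\sigma/N),\qquad p=2s_m\,a_{m-1}'(x)\,\ell^{-1}\!\int^y(b_m')^2\,dy'+O(\sigma/N).\tag{17}$$

This time the residual is in the second equation, and it is O(N²ℓ⁻¹|b_m″| σ a²_{m−1}) = O(σN^{−3}).

*Iteration.* The top edge of Q′_m is the bottom edge of Q_{m−1}. Therefore

$$s_{m-1}=2s_m+O(2^{-m}/N_m),\qquad s_n=\tau2^{-n}+O(2^{-n}/N_n).$$

It follows that 2^m s_m = τ + O(∑_{j≥m₀} 1/N_j), which proves the claim about s_m.

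Finally, Eqs. (12), (16) and (17) give

$$|p|\le\Big(\tfrac32\sup_m\|a_m'\|_\infty+\frac C{N_{m_0}}\Big)2^{-m(x)},\qquad|q|\le\frac C{N_{m_0}}\,2^{-m(y)}.$$

This improves Eq. (13). ∎

### B.3 Derivative bounds

From now on τ = 1. Call a function *negligible* if it is bounded by $CN_{m(z)}^C2^{-m(z)}$. Derivatives of Lipschitz functions are understood almost everywhere.

**Lemma 5.** *The functions ξ, S₁, S₂ and their derivatives up to order two are negligible. So are p, q and their first derivatives. The functions p and q are uniformly bounded in C^{1,1}.*

*Proof.* The derivatives of Θ_n of any fixed order, and those of θ up to order two, are $O(N_{m(z)}^C)$ at φ(z). Multiplying by them preserves negligibility.

The integrand of S₁ is supported in the cells of the column containing x, and S₁ vanishes unless m(y) ≤ m(x) + 1. So integration in y preserves negligibility of this integrand and of its x-derivatives. Symmetric statements hold for S₂.

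By Eqs. (12)–(14), the functions ξ, S_i, p and q are negligible. By Eq. (9), so is Dξ. By Eq. (11), so are ∂₂p and ∂₁q.

Differentiate the integrand of S₁ in x. Every term contains sin q or ∂₁q, so ∂₁S₁ exists and is negligible. The x-derivative of the first bracket in Eq. (12) is negligible because θ₁′ is Lipschitz. The derivatives of the seed are also negligible. Hence ∂₁p is negligible, and symmetrically so is ∂₂q.

Eq. (9) expresses Dξ as a smooth function of (p, q, θ∘φ) that vanishes when p = q = 0. Thus D²ξ is negligible.

Differentiating Eq. (11) now shows that D∂₂p and D∂₁q are negligible, and the same computation applies to D∂₂S₁. In the second x-derivative of the integrand of S₁, every term contains sin q, ∂₁q or ∂₁²q. So ∂₁²S₁ is negligible. Eq. (12) and Lip(θ₁′) ≤ 1 then bound ∂₁²p. The remaining claims follow by symmetry. ∎

### B.4 The fixed point and the limit

Consider the map

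$$(\theta_1,\theta_2)\longmapsto\big(-\tfrac12S_1(\cdot,1),\ -\tfrac12S_2(1,\cdot)\big).$$

By Lemma 5 it sends 𝒞 into itself for large m₀. It is continuous into C⁰, and the C⁰ and C¹ topologies agree on the compact set 𝒞. Schauder's theorem gives a fixed point. At this fixed point, θ_i(x) and θ_i′(x) are $O(N_{m(x)}^C2^{-m(x)})$.

Let n → ∞. By Lemma 5, a subsequence of the corresponding φ, p, q, θ₁, θ₂ converges in C¹, while Θ_n → Θ uniformly. The bounds persist, and Eq. (9) holds in the limit with θ = Θ + θ₁ + θ₂. In particular, φ is C^{1,1}.

*Proof of (a).* The seed tends to zero, so φ is the identity on both axes. Lemma 4 gives s_{m₀} ≥ 2^{−m₀−1}, so p ≢ 0 on the bottom edge of Q_{m₀}. Hence φ is not the identity on [0,1/4]². The smallness claims follow from Eqs. (3), (9) and (13) and the definition of 𝒞.

*Proof of (b).* Let y ≥ 1/4. There q = 0, θ∘φ = θ₁(φ¹) and S₁ = −2θ₁(x). Eq. (12) becomes p + θ₁(φ¹) = −θ₁(x). Eq. (9) then gives

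$$\cos\theta_1(\phi^1)\,\partial_1\phi^1=\cos\theta_1(x),\qquad\phi^1(0,y)=0.$$

The primitive of cos θ₁ is strictly increasing, so φ¹ = x. It follows that p = −2θ₁(x), θ̃ = −θ₁(x) and ∂₁φ² = −2 sin θ₁(x). This is the second line of (b). The first line is symmetric.

*Proof of (c).* Let e be either of the functions

$$\theta-\Theta=\theta_1+\theta_2,\qquad\tilde\theta-\Theta=(\Theta\circ\phi-\Theta)+\theta_1(\phi^1)+\theta_2(\phi^2)+p+q.$$

The function Θ∘φ − Θ is supported in the cells. By Lemma 5 it is negligible together with its first two derivatives. Thus e is C^{1,1}, and e and De are negligible on the cells. Write

$$\sin(\Theta+e)-\Theta=(\sin\Theta-\Theta)+\sin e+\big[\sin\Theta\,(\cos e-1)+(\cos\Theta-1)\sin e\big].$$

The last two terms are C^{1,1}, because every derivative of Θ arising in their second derivatives is multiplied by a negligible factor. By Eq. (3), the first term has C^κ norm O(N_m^{3κ−6}ℓ_m^{−κ}) on the cells of index m. These norms are summable for κ < 4/3, which proves (c). ∎

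## C Proof of Theorem 3

It remains to prove the first claim. Let f and f̃ be normalized, with the same image and with coherence below 1/2. Put φ = f⁻¹∘f̃. We use the fact that an injective piecewise linear isometry between connected open subsets of Euclidean K-space is affine. Indeed, two different adjacent pieces would differ by a reflection in their common wall, contradicting injectivity.

*The metrics are constant on grid cells.* Consider a generic coordinate (i,j)-slice. Across a segment with direction (a,b), the squared length a² + b² + 2ab g_{ij} of that direction is continuous. So g_{ij} can jump only across segments parallel to the axes. By Def. 3, g is constant on the cells of a rectangular grid, and so is g̃.

At a grid vertex in the relative interior of a j-dimensional face of the box, the tangent cone consists of 2^j orthants. Each orthant is a Euclidean simplicial cone whose edges meet at angles in (π/3, 2π/3).

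*Corners go to corners.* Take a corner of the box of f̃, with tangent cone T. Refine the grid of f so that the image of this corner is a grid vertex. The orthants there pull back isometrically to a triangulation of T.

A two-dimensional face of T has angle below 2π/3, so it cannot contain two faces of the triangulation, each of angle above π/3. Thus the K edges of T are pairwise adjacent in the triangulation. No two of them correspond to opposite rays ±e_i, so they are the edges of a single orthant. That orthant fills T.

The image vertex is therefore a corner. After translating, permuting and reversing the axes, both boxes have lowest corner 0, and φ = id near 0.

*Propagation.* Use a common grid for both boxes. Order the cells of the box of f̃ by the sum of their indices. Consider a cell with lowest vertex x, and assume that φ = id on all earlier cells.

If x ≠ 0, every other cell at x is earlier. So φ maps the remaining positive orthant at x onto the positive orthant at x in the box of f. It does so by a linear isometry that permutes the unit edge vectors and fixes a facet. Hence it is the identity near x. For x = 0 this was shown above.

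It follows that g = g̃ on the cell. The set of interior points of the cell near which φ = id is nonempty and open. It is also relatively closed, because near a limit point φ is an injective piecewise isometry of one constant metric, and hence affine. So φ = id on the cell.

By induction φ = id everywhere, and f ∼ f̃. ∎
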